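\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[3]

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}

\newcommand{\err}{\epsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Tor}{\mathbb{T}}

\begin{document}

\title{Matching Channel Coding Bounds for Arbitrary Channels with a
Gaussian Component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Converse and achievability bounds are proved for one use of a channel
made of an arbitrary part, given by a transition density, and a
$k$-dimensional Gaussian part with inputs on a sphere and gain bounded
away from zero and infinity. Both bounds equal the minimax smooth
$0$-divergence minus Euler's constant, up to an arbitrarily small
constant and a change in the error probability that is exponentially
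small in $k$. The error terms do not depend on the arbitrary part. If
$k$ grows faster than the logarithm of the block-length and the
divergence grows at most polynomially, this determines the largest code
size up to a factor $1+o(1)$ at almost every error probability. The
same formula is proved, with convergence in measure over the error
probability, for every modulo-additive channel of positive capacity
whose noise is an arbitrary process plus independent white Gaussian
noise.
\end{abstract}

\section{Introduction}

We ask how many messages can be sent in one use of a channel. The
channel has input alphabet $\mathcal X$ and output alphabet
$\mathcal Y$, and its law has a jointly measurable density $w(y|x)$
with respect to a $\sigma$-finite measure, written $\mathrm dy$. An
\emph{$(m,\err)$-code} is a list of $m$ inputs together with a decoder
whose error probability, averaged over the list, is at most $\err$. We
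write $m^*(\err)$ for the largest possible $m$. Logarithms are natural.

Wang, Colbeck and Renner \cite{wcr} bounded $\log m^*(\err)$ from both
sides, with no assumption on the structure of the channel, in terms of
the smooth $0$-divergence $D_0^\err$. Their bounds yield the capacity
formula of Verd\'u and Han \cite{vh}, but they do not meet: the
achievability bound is evaluated at some $\err'<\err$ and loses
$\log\frac1{\err-\err'}$ nats. Optimizing the output distribution in the
converse gives the minimax bound $\log m^*(\err)\le R(\err)$ of
Polyanskiy, Poor and Verd\'u \cite{ppv}, which describes codes assisted
by non-signalling correlations \cite{matthews}.

The exact relation between $m^*$ and $R$ is harder to find. Barman and
Fawzi \cite{bf} showed that it is NP-hard to approximate the optimal
success probability of a general channel within a factor better than
$1-1/e$. For regular discrete memoryless channels, Moulin \cite{moulin}
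obtained bounds that differ by a few nats. For the memoryless Gaussian
channel, \cite{fourth} narrowed the uncertainty to Euler's constant
$\gamma=0.5772\ldots$, which is the asymptotic distance between
Shannon's cone packing bound \cite{shannon59} and random coding.

In this paper we prove that
\begin{equation}\label{eq:formula}
  \log m^*(\err)\approx R(\err)-\gamma
\end{equation}
for two classes of channels that need not be memoryless, stationary or
information stable.

The first class consists of an arbitrary channel used together with a
$k$-dimensional Gaussian channel. The latter has inputs on a sphere.
Its gain lies between two positive constants, and may be hidden from the
receiver and depend in any way on the former. For each fixed
$\delta\in(0,\frac12]$ and large $k$ we prove \eqref{eq:formula} to
within $\delta$ nats, after a change of $\err$ that is exponentially
small in $k$. The estimates are uniform over the arbitrary part. Thus a
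Gaussian component whose length is little more than logarithmic in the
block-length suffices to make random coding optimal through the constant
term, at almost every $\err$, as long as $R$ grows polynomially.

In the second class no component is set apart. It consists of the
modulo-additive channels of positive capacity whose noise is an arbitrary
process plus independent white Gaussian noise. Here
\eqref{eq:formula} holds with an error that tends to zero in Lebesgue
measure on $\err\in(0,1)$.

Some hypothesis on the channel is necessary, as
Section~\ref{sec:compare} shows. Ours exclude channels with finite
output alphabets, and we do not determine the constant term for the
binary symmetric channel. We also make no attempt to obtain constants
that are useful at short block-lengths.

The converse rests on the fact that distant half-spaces in Gaussian
space cannot cover much more than independent events would. This is a
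one-sided relative of \v{S}id\'ak's inequality \cite{sidak}. The idea
of replacing symmetry by a condition on centroids is due to Szarek and
Werner \cite{sw}; see also Nakamura and Tsuji \cite{nt}. Centering by an
exponential tilt appears in Mulgund's work on the weak simplex conjecture
\cite{mulgund}. We include a short proof of the form we need and claim
no novelty for it. Its consequence for spherical caps complements a
theorem of Hoehner and Kur \cite{hk} on $e^{o(\sqrt k)}$ congruent caps
in antipodal pairs.

Section~\ref{sec:R} introduces $R(\err)$ and explains where $\gamma$
comes from. Sections~\ref{sec:converse} and~\ref{sec:achiev} contain
the converse and the achievability bound. Section~\ref{sec:asymp}
treats sequences of channels, including the additive ones, and
Section~\ref{sec:compare} compares the results with earlier bounds.

\section{The Quantity $R(\err)$}\label{sec:R}

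\begin{dfn}[Minimax Smooth $0$-Divergence \cite{wcr,ppv}]
For $0\le\err<1$ and probability measures $P$ and $Q$, let
\[
  D_0^\err(P\|Q)=\sup\Bigl\{-\log\int\Phi\dd Q:
  \int\Phi\dd P\ge1-\err\Bigr\},
\]
where $\Phi$ takes values in $[0,1]$. For a channel, let
\[
  R(\err)=\sup_{P_X}\inf_{Q_Y}D_0^\err(P_{XY}\|P_X\times Q_Y).
\]
We set $R(\err)=-\infty$ for $\err<0$ and $R(\err)=\infty$ for
$\err\ge1$.
\end{dfn}

The function $R$ is nondecreasing, and nonnegative on $[0,1)$. For an
input distribution $P$ and a real number $M\ge1$, put
\begin{align*}
  \Lambda_P(y,\tau)&=P\{x:w(y|x)>\tau\},\\
  \Psi(M,P)&=\iint\min\{\Lambda_P,1/M\}.
\end{align*}
Double integrals without a measure are taken with respect to
$\mathrm d\tau\dd y$ over $\tau>0$. The next lemma collects known
facts; compare \cite{matthews,saddle,ef}.

\begin{lem}[Properties of $R$ and $\Lambda_P$]\label{lem:basic}
Let $0\le\err<1$ and $M\ge1$.
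\begin{enumerate}
\item If $\Psi(M,P)\ge1-\err$ for some $P$, then $\log M\le R(\err)$.
\item If $\log M<R(\err)$, then $\Psi(M,P)\ge1-\err$ for some $P$.
\item The best decoder for $x_1,\ldots,x_m$ succeeds with probability
$\frac1m\iint\mathbf 1\{\max_iw(y|x_i)>\tau\}$. If the $x_i$ are drawn
independently from $P$, the mean of this probability is at least
$\frac1m\iint(1-e^{-m\Lambda_P})$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\tau_0(y)=\inf\{\tau\ge0:\Lambda_P(y,\tau)\le1/M\}$. Then
\[
  \Psi(M,P)=\frac1M\int\tau_0\dd y+\iint(w-\tau_0)^+\dd P\dd y.
\]
Let $\Phi$ be $1$ where $w>\tau_0$ and $0$ where $w<\tau_0$ or $w=0$.
Where $w=\tau_0>0$, choose its value so that
$\int\Phi(x,y)P(\mathrm dx)=1/M$. This test has mean $\Psi(M,P)$ under
$P_{XY}$ and mean at most $1/M$ under every $P\times Q$, which
proves~1).

For 2), choose $P$ with
$\inf_QD_0^\err(P_{XY}\|P\times Q)>\log M$. If $\int\tau_0\dd y=0$, then
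$\Psi(M,P)=1$. Otherwise let $Q$ have density proportional to $\tau_0$.
Some $\Phi$ has mean at least $1-\err$ under $P_{XY}$ and at most $1/M$
under $P\times Q$. Integrating
$w\Phi\le\tau_0\Phi+(w-\tau_0)^+$ gives the claim.

For 3), the optimal success probability is
$\frac1m\int\max_iw(y|x_i)\dd y$. The mean of the indicator is
$1-(1-\Lambda_P)^m\ge1-e^{-m\Lambda_P}$.
\end{proof}

We now describe the first class of channels. Let $\Sph$ be the unit
sphere in $\Reals^k$, $k\ge2$, and let $\sigma$ be the uniform
distribution on it. Fix $A>1$.

\begin{dfn}[Gaussian Component]\label{dfn:comp}
A channel has a \emph{Gaussian component of dimension $k$} if its input
is $x=(s,u)\in\mathcal S\times\Sph$ and its output is
$Y=(T,V)\in\mathcal T\times\Reals^k$, generated as follows. First $T$ is
drawn from an arbitrary density $w_0(t|s)$. Then a gain $G\in[1/A,A]$ is
drawn from an arbitrary kernel given $(s,T)$. Finally
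\[
  V=\sqrt k\,G\,u+Z,
\]
where $Z$ is an independent standard Gaussian vector.
\end{dfn}

A constant $G$ gives an arbitrary channel in parallel with $k$ uses of
the Gaussian channel at fixed power. Dependence on $s$ lets the two
parts share a power budget, and dependence on $T$ lets them share a
state. For these channels, $c$ and $C$ denote positive constants that
depend only on $A$ and may change from line to line.

With $r=|v|$ and $\kappa=\langle u,v\rangle/r$, the density is
$w(y|x)=w_0(t|s)f_{s,t}(r,\kappa)$, where
\begin{equation}\label{eq:f}
  f_{s,t}(r,\kappa)=(2\pi)^{-k/2}\,
  \E\bigl[e^{-(r^2+kG^2)/2+\sqrt kGr\kappa}\bigm|s,t\bigr].
\end{equation}
This is increasing in $\kappa$. If $P$ has marginal $P_S$ on
$\mathcal S$, then the average of $\Lambda_P$ over a sphere $|v|=r$ is
$\Lambda_{P_S\times\sigma}$. Hence, by concavity,
\begin{equation}\label{eq:sym}
  \Psi(M,P)\le\Psi(M,P_S\times\sigma).
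\end{equation}

The Gaussian component makes $\Lambda_P$ locally proportional to
$1/\tau$. Call an integrable function $\lambda$ on $(0,\infty)$
\emph{$\zeta$-regular} if it vanishes identically, or if it is positive
and $\log(\tau\lambda(\tau))$ is a $\zeta$-Lipschitz function of
$\log\tau$.

\begin{lem}\label{lem:regular}
For a channel as in Definition~\ref{dfn:comp}, let $P=P_S\times\sigma$
and $k^{-1/2}\le\zeta\le\frac14$. There is a function $L\ge\Lambda_P$
such that $L(y,\cdot)$ is $\zeta$-regular for almost every $y$ and
\[
  \iint(L-\Lambda_P)\le Ce^{-c\zeta^2k}.
\]
\end{lem}

\begin{proof}
See Appendix~\ref{app:regular}.
\end{proof}

Euler's constant enters through the following lemma. For $0<\xi<1$ put
$g_\xi(x)=\min\{x^2,\xi x,\xi\}$.

\begin{lem}\label{lem:euler}
There is an absolute constant $C_0\ge1$ with the following property. Let
$0<\delta\le\frac12$ and $\zeta=\delta/(4C_0)$, and let $\lambda$ be
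$\zeta$-regular. Then
\begin{equation}\label{eq:e1}
  \int(1-e^{-\lambda})\dd\tau\ge
  \int\min\{\lambda,e^{-\gamma-\delta}\}\dd\tau.
\end{equation}
If moreover $\xi^{1-2\zeta}(4+\log\frac1\xi)\le\delta/4$, then
\begin{equation}\label{eq:e2}
  \int\bigl(1-e^{-\lambda}+g_\xi(\lambda)\bigr)\dd\tau\le
  \int\min\{\lambda,e^{-\gamma+\delta}\}\dd\tau.
\end{equation}
\end{lem}

\begin{proof}
Assume $\lambda>0$. It decreases continuously and strictly from $\infty$
to $0$. Let $\tau(x)$ be its inverse, and put $\theta(x)=x\tau(x)$.
Regularity gives
\[
  \Bigl|\log\frac{\theta(x)}{\theta(1)}\Bigr|
  \le\frac{\zeta}{1-\zeta}|\log x|\le2\zeta|\log x|.
\]
For Lipschitz $\varphi$ with $\varphi(0)=0$, Fubini's theorem gives
$\int\varphi(\lambda)\dd\tau=\int\varphi'(x)\theta(x)\dd x/x$. We use the
identity
\begin{equation}\label{eq:gamma}
  \int_0^\infty\bigl(e^{-x}-\mathbf 1\{x<a\}\bigr)\frac{\mathrm dx}x
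  =-\gamma-\log a
\end{equation}
with $a=e^{-\gamma}$. Since
$|\theta(x)/\theta(1)-1|\le2\zeta|\log x|\,e^{|\log x|/2}$, it yields
\[
  \Bigl|\int\bigl(1-e^{-\lambda}-\min\{\lambda,e^{-\gamma}\}\bigr)
  \dd\tau\Bigr|\le C_0\zeta\theta(1)=\frac\delta4\theta(1)
\]
for an absolute constant $C_0\ge1$. On
$[e^{-\gamma-\delta},e^{-\gamma+\delta}]$ we have
$\theta\ge\theta(1)/2$. So replacing $e^{-\gamma}$ by
$e^{-\gamma\pm\delta}$ changes
$\int\min\{\lambda,e^{-\gamma}\}\dd\tau$ by at least
$\delta\theta(1)/2$. This proves \eqref{eq:e1}. It also proves
\eqref{eq:e2}, because
\begin{align*}
  \frac1{\theta(1)}\int g_\xi(\lambda)\dd\tau
  &\le\int_0^\xi2x^{-2\zeta}\dd x+\xi\int_\xi^1x^{-1-2\zeta}\dd x\\
  &\le\xi^{1-2\zeta}\Bigl(4+\log\frac1\xi\Bigr).\qedhere
\end{align*}
\end{proof}

\section{The Converse}\label{sec:converse}

Two geometric lemmas precede the theorem. Let $\Gamma$ be the standard
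Gaussian measure, in any finite dimension. A \emph{half-space at distance
$d$} is a set $\{z:\langle e,z\rangle>d\}$ with $|e|=1$.

\begin{lem}\label{lem:half}
There is an absolute constant $d_0$ such that, if $H_1,\ldots,H_m$ are
half-spaces at distances at least $d\ge d_0$, then
\[
  1-\Gamma\Bigl(\bigcup_jH_j\Bigr)\ge
  \exp\Bigl(-(1+e^{-d^2/4})\sum_j\Gamma(H_j)\Bigr).
\]
\end{lem}

\begin{proof}
Let $\phi$ and $F$ be the standard normal density and distribution
function. The function $r\mapsto r+\phi(r)/F(r)$ increases strictly from
$0$ to $\infty$. Let $r_j$ be the point at which it equals the distance
$d_j$ of $H_j$. For a convex set $K$ with the origin in its interior,
put
\[
  \Upsilon(K)=\min_h\int_Ke^{\langle h,z\rangle}\Gamma(\mathrm dz).
\]
The minimum is attained, $\Upsilon(K)\le\Gamma(K)$, and the whole space
has $\Upsilon=1$. We claim that
\begin{equation}\label{eq:step}
  \Upsilon(K\setminus H_j)\ge F(r_j)\Upsilon(K).
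\end{equation}

Let $h$ be the minimizer for $K\setminus H_j$, and let $\mu$ be the
probability measure proportional to
$\mathbf 1_Ke^{\langle h,z\rangle}\Gamma$. Write $1-\mu(H_j)=F(r)$. Then
$\Upsilon(K\setminus H_j)\ge F(r)\Upsilon(K)$, so it suffices to show
$r\ge r_j$. We may assume that $r$ is finite. By the optimality of $h$,
the restriction of $\mu$ to the complement of $H_j$ has mean zero.

Marginals of log-concave functions are log-concave \cite{prekopa}. So
the marginal of $\mu$ along the normal of $H_j$ has a density equal to
$\phi$ times a log-concave function. The increasing map $\psi$ that
carries the standard normal law to such a law is $1$-Lipschitz
\cite{caffarelli}. We have $\psi(r)=d_j$, and hence
$\psi(x)\ge d_j-r+x$ for $x\le r$. Therefore
\[
  0=\frac1{F(r)}\int_{-\infty}^r\psi\phi\dd x
  \ge d_j-r-\frac{\phi(r)}{F(r)},
\]
which gives $r\ge r_j$ and proves \eqref{eq:step}. By induction, the
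left side of the lemma is at least $\prod_jF(r_j)$.

For large $d_j$ we have $r_j>0$, so $d_j-r_j\le2\phi(r_j)<1$, and thus
$d_j-r_j\le2\phi(d_j-1)$. Since $\phi/(1-F)\le d_j+1$ on
$(-\infty,d_j]$,
\[
  1-F(r_j)\le\Gamma(H_j)\,e^{2(d_j+1)\phi(d_j-1)}.
\]
Hence $-\log F(r_j)\le(1+e^{-d_j^2/4})\Gamma(H_j)$ once $d_j$ exceeds an
absolute constant.
\end{proof}

\begin{lem}\label{lem:caps}
Fix $0<a<b<1$. There is a constant $C_1\ge1$ such that the following
holds for all large $k$, with $\xi=C_1k^{-1/2}\log^{3/2}k$. Any finite
family of caps $\{v\in\Sph:\langle u_j,v\rangle>\kappa_j\}$, with
$u_j\in\Sph$ and $\kappa_j\in[a,b]$, whose measures sum to $\lambda$, has
a union of measure at most
\[
  1-e^{-\lambda}+g_\xi(\lambda).
\]
\end{lem}

\begin{proof}
The measure of the union is at most $\min\{1,\lambda\}$, which exceeds
$1-e^{-\lambda}$ by at most $\min\{\lambda^2,e^{-\lambda}\}$. It is
therefore enough to bound the excess by $\xi\min\{1,\lambda\}$ when
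$1/k\le\lambda\le\log k$. Constants in this proof depend on $a$ and $b$.

Under $\sigma$, the variable $\langle u,v\rangle$ has a density
$\omega(\kappa)\propto(1-\kappa^2)^{(k-3)/2}$. Let
$\bar\sigma(\kappa)=\int_\kappa^1\omega$. For $\kappa\in[a,b]$ and
$x\ge0$,
\begin{equation}\label{eq:tails}
  \frac{\bar\sigma(\kappa+x)}{\bar\sigma(\kappa)}\le e^{-akx/2},\qquad
  \frac{\bar\sigma(\kappa-x)}{\bar\sigma(\kappa)}\le e^{Ckx}.
\end{equation}
The first bound holds because $(\log\omega)'\le-(k-3)a$ on $[a,1)$. The
second holds because integrating $\omega$ over an interval of length
$1/k$ gives $\omega\le Ck\bar\sigma$ on $(-1,b]$.

Put $\alpha^2=Bk^{-2}\log k$, with $B$ a constant chosen below. Let $V_0$
be uniform on $\Sph$, and let $Z'$ be standard Gaussian on the hyperplane
orthogonal to $V_0$. Write $V_0+\alpha Z'=\rho V_1$ with $V_1\in\Sph$ and
$\rho=(1+\alpha^2|Z'|^2)^{1/2}$. By rotation invariance, $V_1$ is uniform
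and independent of $\rho$. Set
\[
  \rho_0=\Bigl(1+\alpha^2\bigl(k-1-3\sqrt{k\log k}\bigr)\Bigr)^{1/2}.
\]
The chi-square tail bound gives $\Pr(\rho<\rho_0)\le k^{-2}$. When
$\rho\ge\rho_0$, the point $V_1$ can lie in the $j$th cap only if the
event
\[
  H_j=\{\langle u_j,V_0+\alpha Z'\rangle>\kappa_j\rho_0\}
\]
occurs. We have $\Pr(H_j)=\E\,\bar\sigma(\kappa_j\rho_0/\rho)$ and
\[
  \kappa_j-\kappa_j\rho_0/\rho\le
  \alpha^2\Bigl(\bigl||Z'|^2-(k-1)\bigr|+3\sqrt{k\log k}\Bigr).
\]
The variable $\bigl||Z'|^2-(k-1)\bigr|/\sqrt k$ has a bounded exponential
moment. So \eqref{eq:tails} gives
\begin{equation}\label{eq:Hj}
  \Pr(H_j)\le\bigl(1+O(k^{-1/2}\log^{3/2}k)\bigr)\bar\sigma(\kappa_j).
\end{equation}

Given $V_0$, the event $H_j$ is almost surely a half-space in $Z'$. Its
distance is at least $2\sqrt{\log k}$ unless
$\langle u_j,V_0\rangle$ exceeds
\[
  \kappa_j\rho_0-2\alpha\sqrt{\log k}\ge
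  \kappa_j+\Bigl(\frac{aB}4-2\sqrt B\Bigr)\frac{\log k}k.
\]
By \eqref{eq:tails}, we can fix $B$ so that this has probability at most
$\bar\sigma(\kappa_j)/k$. Thus Lemma~\ref{lem:half} applies given $V_0$,
except on an event of probability at most $\lambda/k$. The uncovered part
of the sphere therefore has measure at least
\[
  \E\exp\Bigl(-\bigl(1+\tfrac1k\bigr)\sum_j\Pr(H_j|V_0)\Bigr)
  -\frac\lambda k-\frac1{k^2}.
\]
By Jensen's inequality and \eqref{eq:Hj}, this is at least
\[
  e^{-\lambda}-O(k^{-1/2}\log^{3/2}k)\,\lambda e^{-\lambda}-2\lambda/k.
\]
In the range of $\lambda$ considered, the last two terms are together at
most $\xi\min\{1,\lambda\}$ if $C_1$ is large enough.
\end{proof}

\begin{thm}[Converse]\label{thm:converse}
There are constants $c,C>0$, depending only on $A$, with the following
property. Let a channel have a Gaussian component of dimension $k$, and
let
\begin{equation}\label{eq:param}
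  k^{-1/2}\log^3k\le\delta\le\tfrac12,\qquad\eta=Ce^{-c\delta^2k}.
\end{equation}
Then every $(m,\err)$-code with $0<\err<1$ satisfies
\[
  \log m\le R(\err+\eta)-\gamma+\delta.
\]
\end{thm}

\begin{proof}
By increasing $C$ we make $\eta>1$ for all bounded $k$, so we may assume
that $k$ is large. Let the codewords be $x_i=(s_i,u_i)$. Let $P_S$ be the
empirical distribution of the $s_i$, and put $P=P_S\times\sigma$.

Since $G\in[1/A,A]$, there are $0<a<b<1$, depending only on $A$, such
that the cosine $\kappa$ between the transmitted $u$ and $V$ lies in
$(a,b)$ with probability at least $1-Ce^{-ck}$. In
Lemma~\ref{lem:basic}, Part~3), we can therefore replace $w$ by
$w\mathbf 1\{a<\kappa<b\}$ at a cost of $Ce^{-ck}$.

Fix $t$, $r$ and $\tau$. By \eqref{eq:f}, the condition $w(y|x_i)>\tau$
has the form $\langle u_i,v/r\rangle>\kappa_i$ for some
$\kappa_i\in[-\infty,\infty]$. After the replacement, the corresponding
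set of directions is empty if $\kappa_i\ge b$. Otherwise it lies in the
cap with parameter $\max\{a,\kappa_i\}$. The measures of these caps sum
to at most $m\Lambda_P(y,\tau)$. The bound in Lemma~\ref{lem:caps} is
nondecreasing in $\lambda$, so
\[
  1-\err\le Ce^{-ck}+\frac1m\iint
  \bigl(1-e^{-m\Lambda_P}+g_\xi(m\Lambda_P)\bigr).
\]

Take $\zeta=\delta/(4C_0)$, and let $L$ be given by
Lemma~\ref{lem:regular}. We check the condition on $\xi$ in
Lemma~\ref{lem:euler}. Its left side is
$O(k^{\zeta-1/2}\log^{5/2}k)$. If $\delta\le1/\log k$, then
$k^\zeta\le e$, and the condition follows from \eqref{eq:param}. If
$\delta>1/\log k$, it follows from $\zeta\le\frac18$.

We now replace $\Lambda_P$ by $L$ and apply \eqref{eq:e2} to
$mL(y,\cdot)$:
\begin{align*}
  1-\err&\le Ce^{-ck}+\iint\min\{L,e^{-\gamma+\delta}/m\}\\
  &\le\Psi(me^{\gamma-\delta},P)+\eta.
\end{align*}
Lemma~\ref{lem:basic}, Part~1), completes the proof.
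\end{proof}

\section{Achievability}\label{sec:achiev}

\begin{thm}[Achievability]\label{thm:achiev}
The constants in Theorem~\ref{thm:converse} can be chosen so that the
following also holds. For a channel with a Gaussian component of
dimension $k$, for $\delta$ and $\eta$ as in \eqref{eq:param}, and for
$0<\err<1$, an $(m,\err)$-code exists whenever
\[
  \log m<R(\err-\eta)-\gamma-\delta.
\]
\end{thm}

The code is an ordinary random code with maximum likelihood decoding. We
evaluate its success probability without a union bound.

\begin{proof}
Again we may assume that $k$ is large. By Lemma~\ref{lem:basic},
Part~2), and \eqref{eq:sym}, some $P=P_S\times\sigma$ satisfies
$\Psi(me^{\gamma+\delta},P)\ge1-\err+\eta$. Let $L$ be given by
Lemma~\ref{lem:regular} with $\zeta=\delta/(4C_0)$, so that
$\iint(L-\Lambda_P)\le\eta$. Draw $m$ codewords independently from $P$.
By Lemma~\ref{lem:basic}, Part~3), and \eqref{eq:e1}, their mean success
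probability is at least
\begin{align*}
  \frac1m\iint(1-e^{-m\Lambda_P})
  &\ge\frac1m\iint(1-e^{-mL})-\eta\\
  &\ge\iint\min\{L,e^{-\gamma-\delta}/m\}-\eta\\
  &\ge\Psi(me^{\gamma+\delta},P)-\eta\ge1-\err.
\end{align*}
Some codebook does at least as well as the mean.
\end{proof}

\section{Asymptotic Analysis}\label{sec:asymp}

We turn to sequences of channels indexed by the block-length $n$, and
write $m_n^*$ and $R_n$ for the corresponding quantities. No relation
between the channels at different $n$ is assumed.

\begin{thm}[Formula for the Code Size]\label{thm:formula}
Let the $n$th channel have a Gaussian component of dimension $k_n$, with
$A$ fixed and $k_n/\log n\to\infty$. Suppose that $R_n(\err)$ grows at
most polynomially in $n$ for each $\err<1$. Then, for almost every
$\err\in(0,1)$,
\[
  \log m_n^*(\err)=R_n(\err)-\gamma+o(1).
\]
\end{thm}

\begin{proof}
Take $\delta_n=(\log n/k_n)^{1/4}$. It tends to zero and satisfies
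\eqref{eq:param} for large $n$. The corresponding $\eta_n$ decays faster
than every power of $n$. Theorems~\ref{thm:converse}
and~\ref{thm:achiev} give
\begin{align*}
  \log m_n^*(\err)&\le R_n(\err+\eta_n)-\gamma+\delta_n,\\
  \log(m_n^*(\err)+1)&\ge R_n(\err-\eta_n)-\gamma-\delta_n.
\end{align*}
Any fixed number of orthogonal vectors $u$ can be distinguished with
vanishing error, so $m_n^*(\err)\to\infty$. For $0<b<\frac12$ and large
$n$, monotonicity of $R_n$ gives
\[
  \int_b^{1-b}\!\bigl(R_n(\err+\eta_n)-R_n(\err-\eta_n)\bigr)\dd\err
  \le2\eta_nR_n(1-b/2).
\]
The right side is summable in $n$. Hence the integrand tends to zero
almost everywhere, and $b$ was arbitrary.
\end{proof}

In the second class of channels, the Gaussian noise and the arbitrary
noise act on the same coordinates. Let $\Tor=\Reals/\mathbb Z$, and write
$|E|$ for the Lebesgue measure of $E\subset\Tor^n$.

\begin{dfn}[Additive Channels]\label{dfn:add}
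Fix $\nu>0$. The $n$th channel has input and output alphabet $\Tor^n$ and
law
\[
  Y=x+N,\qquad N=I+\sqrt\nu\,Z\pmod1.
\]
Here $I$ has an arbitrary distribution on $\Tor^n$, not depending on
$x$, and $Z$ is an independent standard Gaussian vector.
\end{dfn}

Let $f$ be the density of $N$, and put $\Lambda(\tau)=|\{f>\tau\}|$. The
average of $\Lambda_P(y,\tau)$ over $y$ is $\Lambda(\tau)$ for every $P$,
so the uniform input maximizes $\Psi(M,\cdot)$.

Suppose that the sequence has \emph{positive capacity}: for some
$\rho>0$ there are codes of size at least $e^{\rho n}$ whose error
probability tends to zero. Then $f$ is nonconstant for large $n$. It is
also positive and real analytic, so its level sets are null. Define
$\tau_\err$ by $\Pr(f(N)\le\tau_\err)=\err$. For the uniform input,
$\Psi$ is strictly decreasing in $M$ and equals $1-\err$ at
$M=1/\Lambda(\tau_\err)$. Lemma~\ref{lem:basic} thus gives
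\begin{equation}\label{eq:Radd}
  R_n(\err)=-\log\Lambda(\tau_\err).
\end{equation}

\begin{thm}[Additive Noise with Arbitrary Memory]\label{thm:add}
For every sequence of channels as in Definition~\ref{dfn:add} that has
positive capacity,
\[
  \log m_n^*(\err)-R_n(\err)\to-\gamma
\]
in Lebesgue measure on $\err\in(0,1)$.
\end{thm}

The sets $\{f>\tau\}$ are no longer caps. The next lemma shows that, on a
small scale, they nevertheless behave like half-spaces. It is a form of
the Gaussian approximation to a short step of a reversed diffusion, which
is familiar from the analysis of diffusion samplers \cite{benton}.

Put $\alpha^2=n^{-1}\log n$. Equip $\Tor^n\times\Reals^n$ with the product
of Lebesgue measure and $\Gamma$, and define
\begin{align*}
  q(y,z)&=f(y+\alpha z),&p(y)&=\int q(y,z)\,\Gamma(\mathrm dz),\\
  \beta(y)&=\alpha\nabla\log p(y),&
  \tilde q(y,z)&=p(y)\,e^{\langle\beta,z\rangle-|\beta|^2/2}.
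\end{align*}

\begin{lem}\label{lem:linear}
Under the hypotheses of Theorem~\ref{thm:add},
$\|q-\tilde q\|_1\to0$, and $|\beta|\to\infty$ in probability under $p$.
\end{lem}

\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
We first prove a covering bound. Choose $b_n\to\infty$ such that the
$p$-probability $\pi_n$ of $\{|\beta|<b_n\}$ tends to zero. If
$\beta(y)\ne0$, the set $\{z:\tilde q(y,z)>\tau\}$ is a half-space. Its
distance is at least $|\beta|/4$ when $\tau\ge pe^{-|\beta|^2/4}$. Let
\[
  E_\tau=\bigl\{\tilde q>\tau,\ |\beta|\ge b_n,\
  \tau\ge pe^{-|\beta|^2/4}\bigr\},
\]
and let $\Delta_0(\tau)$ be the measure of the symmetric difference of
$E_\tau$ and $\{q>\tau\}$. Then
\[
  \int\Delta_0\dd\tau\le\|q-\tilde q\|_1+\pi_n+e^{-b_n^2/4}\to0.
\]

For a codebook $x_1,\ldots,x_m$, let $K(\tau)$ be the measure of
$\bigcup_i(x_i+\{f>\tau\})$. It equals the measure of the union of the
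translates of $\{q>\tau\}$ by the vectors $(x_i,0)$. Replace these sets by
the translates of $E_\tau$, at a cost of $m\Delta_0(\tau)$. Apply
Lemma~\ref{lem:half} for each $y$, and then Jensen's inequality in $y$.
Since $1-e^{-x}$ is $1$-Lipschitz, we obtain
\begin{equation}\label{eq:cover}
  K(\tau)\le1-e^{-m\Lambda(\tau)}+m\Delta(\tau),
\end{equation}
where $\Delta=3\Delta_0+e^{-b_n^2/64}\Lambda$. The function $\Delta$ does
not depend on the codebook, and $\int\Delta\dd\tau\to0$.

Next we show that $\Lambda$ is locally proportional to $1/\tau$ at most
levels. The function $\theta(u)=e^u\Lambda(e^u)$ is the density of
$\log f(N)-\mathcal E$, where $\mathcal E$ is an independent exponential
variable of mean one. Define $\tilde\theta$ in the same way from the
level sets of $\tilde q$. Then
$\|\theta-\tilde\theta\|_1\le\|q-\tilde q\|_1$. Under $\tilde q$ and given
$y$, the variable $\log\tilde q$ is Gaussian with variance $|\beta|^2$.
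Lemma~\ref{lem:linear} therefore gives
$\|\theta(\cdot+v)-\theta\|_1\to0$ for each fixed $v$. By dominated
convergence, the function
\begin{multline*}
  \Omega(u)=\int e^{-|v|/4}\Bigl(|\theta(u+v)-\theta(u)|\\
  +e^{u+v}\Delta(e^{u+v})\Bigr)\dd v
\end{multline*}
satisfies $\int\Omega\dd u\to0$. Choose $\iota_n\to0$ with
$\iota_n^{-1}\int\Omega\dd u\to0$, and call $u$ \emph{good} if
$\Omega(u)<\iota_n\theta(u)$. The good points have $\theta$-probability
tending to one.

Call $\err$ good if $[\log\tau_\err-1,\log\tau_\err]$ contains a good
point. When $\err$ is uniform, $\log\tau_\err-\mathcal E$ has density
$\theta$, and $\Pr(\mathcal E\le1)>\frac12$. So the measure of the good
$\err$ tends to one. It remains to prove convergence along an arbitrary
sequence of good values $\err=\err_n$.

Let $u$ be the associated good point. The ratio $\theta(u+v)/\theta(u)$
tends to $1$ in $L^1(e^{-|v|/4}\mathrm dv)$, and it is nonincreasing after
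multiplication by $e^{-v}$. Hence it tends to $1$ locally uniformly, and
it is $O(e^{v/4})$ for $v\ge0$, uniformly in $n$. Put $M=e^{R_n(\err)}$
and $\lambda(x)=M\Lambda(\tau_\err x)$, so that $\lambda(1)=1$ by
\eqref{eq:Radd}. We conclude that $\lambda(x)\to1/x$, that
$\lambda(x)=O(x^{-3/4})$ for $x\ge1$, and that
\begin{equation}\label{eq:local}
  M\int_{1/B}^B\Delta(\tau_\err x)\dd x\to0\quad\text{for each }B>1.
\end{equation}
Also $M\to\infty$, because $\lambda\le M$.

Fix $a>0$ and take $m=\lceil aM\rceil$. A codebook has optimal success
probability $P_{\mathrm s}=\frac1m\int K\dd\tau$, and
$1-\err=\int\min\{\Lambda,1/M\}\dd\tau$. Thus
\begin{multline}\label{eq:diff}
  \frac M{\tau_\err}\bigl(P_{\mathrm s}-(1-\err)\bigr)\\
  =\int_0^\infty\Bigl(\frac MmK(\tau_\err x)
  -\min\{1,\lambda(x)\}\Bigr)\dd x.
\end{multline}
For independent uniform codewords, the mean of $K$ is at least
$1-e^{-m\Lambda}$. With this substitution the integrand is bounded for
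$x\le1$ and is $O(\lambda^2)=O(x^{-3/2})$ for $x\ge1$. By dominated
convergence and \eqref{eq:gamma}, the integral then tends to
\[
  \int_0^\infty\Bigl(\frac{1-e^{-a/x}}a-\min\{1,1/x\}\Bigr)\dd x
  =-\gamma-\log a.
\]
So an $(m,\err)$-code exists for large $n$ if $a<e^{-\gamma}$.

For an arbitrary codebook, the integrand in \eqref{eq:diff} is at most
$1/a$ for $x<1/B$. It is at most $0$ for $x>B$, since $K\le m\Lambda$. On
$[1/B,B]$ we use \eqref{eq:cover} and \eqref{eq:local}. Letting
$n\to\infty$ and then $B\to\infty$, we find that the upper limit of
\eqref{eq:diff} is at most $-\gamma-\log a$, uniformly over codebooks. So
no $(m,\err)$-code exists for large $n$ if $a>e^{-\gamma}$. Nor does a
larger one, since its best $m$ messages would form an $(m,\err)$-code.
Hence $m_n^*(\err)/M\to e^{-\gamma}$.
\end{proof}

\section{Comparison with Existing Bounds}\label{sec:compare}

To keep the error probability within $\eta$ of its target, the
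achievability bound of \cite{wcr} subtracts $\log\frac1\eta$ nats from its
divergence. Theorem~\ref{thm:achiev} subtracts $\gamma+\delta$ from $R$,
even when $\eta$ is exponentially small in $k$.
Theorem~\ref{thm:converse} shows that no code avoids the loss of
$\gamma$.

Neither statement holds for all channels. Let the input be one of $\ell$
symbols, and let the output be the unordered pair formed by the input and
a uniformly chosen other symbol. The uniform input and output
distributions show that $R(\err)=\log\frac\ell{2(1-\err)}$. A codebook of
$m$ distinct symbols has error probability $\frac{m-1}{2(\ell-1)}$, and
repeating a symbol does not help. Hence, for $0<\err\le\frac12$,
\[
  R(\err)-\log m^*(\err)\to\log\frac1{4\err(1-\err)}
  \quad\text{as }\ell\to\infty.
\]
This limit takes every value in $[0,\infty)$. Now take $\ell=2^n$ and add
a Gaussian component of dimension $\lceil\log^2n\rceil$, with constant
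gain. By Theorem~\ref{thm:formula}, the limit becomes $\gamma$ for almost
every $\err$.

When the arbitrary part is trivial and the gain is constant, $R$ is the
cone packing bound \cite{shannon59,saddle}, and the loss $\gamma$ is the
one computed for random codes in \cite{fourth}.
Theorems~\ref{thm:formula} and~\ref{thm:add} identify the loss of optimal
codes without any expansion of $R_n$. They therefore apply when the
capacity is unknown, and also when the strong converse fails.

\appendices

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

The hypothesis implies $k\ge16$. Fix $s$, $t$ and $r>0$, and write
$l(\kappa)=\log f_{s,t}(r,\kappa)$. Let $\bar G$ and $\Sigma^2$ be the
conditional mean and variance of $G$ given the input and the output. By
\eqref{eq:f},
\[
  l'=\sqrt k\,r\bar G,\qquad l''=kr^2\Sigma^2.
\]
With $\omega$ as in the proof of Lemma~\ref{lem:caps}, define
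$h=h_{s,t,r}$ by
$h(l(\kappa))=e^{l(\kappa)}\omega(\kappa)/l'(\kappa)$, and let $h=0$
outside the range of $l$. This function is continuously differentiable,
and
\begin{equation}\label{eq:rep}
  \tau\Lambda_P(y,\tau)=\int\! w_0\!\int_0^\infty\! e^{-z}
  h\Bigl(z+\log\frac\tau{w_0}\Bigr)\dd z\,P_S(\mathrm ds),
\end{equation}
where $w_0=w_0(t|s)$ and terms with $w_0=0$ are omitted. Given $s$ and
$t$, integration against $h(l)\dd l\dd v$ is expectation under the channel
law.

Let $\tilde h(l)=\sup_zh(z)e^{-\zeta|l-z|}$. Then $\tilde h\ge h$, and
$\log\tilde h$ is $\zeta$-Lipschitz. Define $L$ by \eqref{eq:rep} with
$\tilde h$ in place of $h$. Then $L\ge\Lambda_P$, and $L(y,\cdot)$ is
$\zeta$-regular whenever it is integrable. Moreover,
$\iint(L-\Lambda_P)$ is the average over $(s,t)$ of
$\iint(\tilde h-h)\dd l\dd v$. It remains to bound this last integral.

Integrating the derivative of $x\mapsto h(x)e^{-\zeta|l-x|}$ between $z$
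and $l$ gives
\[
  \tilde h(l)-h(l)\le\int\bigl(|h'(x)|-\zeta h(x)\bigr)^+
  e^{-\zeta|l-x|}\dd x.
\]
With $D=h'/h$, it follows that
\begin{equation}\label{eq:excess}
  \iint(\tilde h-h)\dd l\dd v\le\frac2\zeta\,\E(|D|-\zeta)^+.
\end{equation}
Let $Z_1$ and $Z_\perp$ be the parts of $Z$ along and orthogonal to $u$.
Differentiation gives $D=1-\hat G/\bar G-\Sigma^2/\bar G^2$, where
\[
  \hat G=\frac{(k-3)\kappa}{\sqrt k\,r(1-\kappa^2)}
  =\frac{k-3}{|Z_\perp|^2}\Bigl(G+\frac{Z_1}{\sqrt k}\Bigr).
\]
The variable $\hat G$ is a function of the input and the output. Let $W$
be the conditional mean of $|G-\hat G|$ given these. Then
$|\bar G-\hat G|\le W$ and $\Sigma^2\le2AW$, so $|D|\le3A^3W$. By Jensen's
inequality,
\[
  \E(|D|-\zeta)^+\le\E\bigl(3A^3|G-\hat G|-\zeta\bigr)^+.
\]
With $\chi=|Z_\perp|^2/(k-3)$, we have
\[
  |G-\hat G|\le\bigl(A|\chi-1|+|Z_1|/\sqrt k\bigr)/\chi.
\]
Standard Gaussian and chi-square estimates show that the right side has
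$L^2$ norm at most $Ck^{-1/2}$, and that it exceeds $x\in(0,1]$ with
probability at most $Ce^{-cx^2k}$. By the Cauchy--Schwarz inequality,
\eqref{eq:excess} is at most $C\zeta^{-1}k^{-1/2}e^{-c\zeta^2k}$. Since
$\zeta\ge k^{-1/2}$, the lemma follows.

\section{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

Constants here depend only on $\nu$. For $0\le t\le\alpha^2$, let $f_t$
be the density of $N_t=I+\sqrt{\nu+t}\,Z$ modulo $1$. Thus $f_0=f$ and
$f_{\alpha^2}=p$. Let $h_t$ be its differential entropy and
$J_t=\int|\nabla f_t|^2/f_t$ its Fisher information. Gaussian integration
by parts shows that $\beta(y)$ is the mean of $z$ given $y$ under $q$.
With de Bruijn's identity $h_t'=J_t/2$, this gives
\begin{equation}\label{eq:kl}
\begin{split}
  D(q\|\tilde q)&=h_{\alpha^2}-h_0-\tfrac12\alpha^2J_{\alpha^2}\\
  &=\frac12\int_0^{\alpha^2}(J_t-J_{\alpha^2})\dd t.
\end{split}
\end{equation}

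Put $U_t=\sqrt{(\nu+t)/n}\,Z$. Differentiating the Gaussian kernel gives
$J_t=nj_t/(\nu+t)^2$, where
\[
  j_t=\E\bigl|\E[U_t|N_t]\bigr|^2
  =\sup_\psi\E\bigl[2\langle\psi(N_t),U_t\rangle-|\psi(N_t)|^2\bigr].
\]
Restricting the supremum to $|\psi|\le2\sqrt\nu$ loses at most
$\E\bigl((|U_t|-2\sqrt\nu)^+\bigr)^2$, which is exponentially small in
$n$. The laws of $U_t$ and $U_{\alpha^2}$ are at total variation distance
$O(\alpha^2\sqrt n)$. Couple them, independently of $I$, so that they
differ with this probability. For $|\psi|\le2\sqrt\nu$, the
Cauchy--Schwarz inequality shows that the two expectations differ by
$O(\alpha n^{1/4})$. Hence $J_t-J_{\alpha^2}=O(\alpha n^{5/4})$, and
\eqref{eq:kl} is $O(n^{-1/4}\log^{3/2}n)$. Pinsker's inequality proves the
first claim. The same coupling gives $\|p-f\|_1\to0$.

By positive capacity, there are sets $E\subset\Tor^n$ with
$|E|\le e^{-\rho n}$ and $\Pr(N\in E)\to1$. Indeed, a code of size $m$
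succeeds with probability at most $\int\min\{\Lambda,1/m\}\dd\tau$, which
is the probability that $N$ lies in the set $\{f>\tau\}$ of measure $1/m$.

The heat semigroup on $\Tor^n$ is hypercontractive, uniformly in $n$
\cite{weissler,gross}: there is an absolute constant $c>0$ such that, for
all $g\ge0$,
\[
  \iint g(y)g(y+\alpha z)\dd y\,\Gamma(\mathrm dz)
  \le\|g\|_{1+e^{-c\alpha^2}}^2.
\]
Take $g=\sqrt f\,\mathbf 1_E$. By H\"older's inequality, the right side is
at most $|E|^{\tanh(c\alpha^2/2)}$. This tends to zero, because
$n\alpha^2\to\infty$. Therefore
\[
  \iint\min\{f(y),q(y,z)\}\dd y\,\Gamma(\mathrm dz)
  \le2\Pr(N\notin E)+o(1),
\]
which tends to zero. By the $L^1$ estimates above, the same is true with
$p$ and $\tilde q$ in place of $f$ and $q$. That integral equals
$2\int pF(-|\beta|/2)\dd y$, where $F$ is the standard normal distribution
function. Hence $|\beta|\to\infty$ in probability under $p$.

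\end{document}
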